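# KINKS OF THE OPTIMAL VALUE IN QUADRATIC PROGRAMMING UNDER LINEAR CONSTRAINTS ON HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**KEYWORDS.** Quadratic programming, Hilbert spaces, Legendre form, optimal value function, upper bound theorem, difference of convex functions.

**ABSTRACT.** Dong, Huyen and Thang gave conditions for directional differentiability of the optimal value of a quadratic program with $m$ linear constraints on a Hilbert space. We ask how often differentiability can fail along a segment of data satisfying their Legendre, Slater and recession conditions.

Suppose that the space is infinite-dimensional, $m\ge2$, and the constraint gradients stay fixed. Then the largest possible number of upward jumps of the slope is exactly one less than the largest number of vertices of a polytope with $m$ facets. It has order $\big((1+\sqrt5)/2\big)^m/\sqrt m$, and it is attained with Hessians arbitrarily close to the identity. For convex problems it is also the exact maximum for downward jumps.

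If the gradients move too, convex problems have $O(\sqrt m\,2^m)$ kinks. Without convexity, two fixed constraints allow any finite set of kinks. Even then, the total size of the jumps has a dimension-free bound in terms of $m$, the direction, and a bound on solutions and multipliers. This bound must be exponential in $m$.

## 1. Introduction

Fix a real Hilbert space $\mathcal H$ and an integer $m\geq 1$. Write $\Omega$ for the space of tuples
$$\omega=(T,c_0,c_1,\dots,c_m,\alpha_1,\dots,\alpha_m),$$
where $T$ is a bounded self-adjoint operator, $c_i\in\mathcal H$ and $\alpha_i\in\mathbb R$. The norm of a tuple is the largest norm of its entries. Each $\omega$ defines the problem
$$\begin{cases}\min\ f(x,\omega):=\tfrac12\langle x,Tx\rangle+\langle c_0,x\rangle\\ \text{s.t. } g_i(x,\omega):=\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,m,\end{cases}\tag{$QP_\omega$}$$
with optimal value $\varphi(\omega)$ and solution set $\operatorname{Sol}(\omega)$. A *multiplier* at a solution $x$ is a vector $\lambda\in\mathbb R^m_+$ with $Tx+c_0+\sum_i\lambda_ic_i=0$ and $\lambda_ig_i(x,\omega)=0$ for all $i$.

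We call $\omega$ *regular* if the following conditions hold.

- **(L)** The form $\langle x,Tx\rangle$ is Legendre: it is weakly lower semicontinuous, and $x_k\rightharpoonup x$ together with $\langle x_k,Tx_k\rangle\to\langle x,Tx\rangle$ forces $x_k\to x$ in norm.
- **(i)** Some $\bar x$ satisfies $g_i(\bar x,\omega)<0$ for all $i$ (Slater condition).
- **(ii)** $\langle h,Th\rangle>0$ for every $h\ne0$ with $\langle c_i,h\rangle\le0$ for $i=1,\dots,m$.

A *regular segment* is a family $\omega(t)=\omega(0)+td$ of regular parameters, with $t$ in an open interval $I$. The entries of $d$ are written $\dot T,\dot c_i,\dot\alpha_i$. The segment is *convex* if every $T(t)$ is positive semidefinite. It has *fixed gradients* if $\dot c_1=\dots=\dot c_m=0$; the objective and the right-hand sides may still vary.

Put $v(t)=\varphi(\omega(t))$. We shall see that the one-sided derivatives $v'_\pm$ always exist. A point $t$ is an *upward kink* if $v'_+(t)>v'_-(t)$, and a *downward kink* if $v'_+(t)<v'_-(t)$.

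Dong, Huyen and Thang [4], extending work of Tam [12], gave a min–max formula for the directional derivative of $\varphi$ at a regular parameter. They use a further condition (A), which is automatic for convex problems. Continuity of $\varphi$ is treated in [3], and the general perturbation theory in [2].

The known lower bounds on nonsmoothness come from long solution paths in finite dimensions. Deformed cubes give linear programs with about $2^{m/2}$ kinks [9]; see [1] for deformed products in general and [6] for convex quadratic programs. For linear programs with moving right-hand side, the kinks lie along a monotone edge path of a polyhedron. Such a path cannot always visit as many vertices as the upper bound theorem allows [11]. In another direction, [10] shows that the value of a finite-dimensional quadratic program is a difference of convex functions when its two matrices are fixed.

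This paper determines how far directional differentiability can be improved towards differentiability. For $1\le n<m$ put
$$V(m,n)=\binom{m-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{m-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}.$$
By McMullen's upper bound theorem [8], $V(m,n)$ is the largest number of vertices of an $n$-dimensional polytope with at most $m$ facets. Set
$$K(m)=\max_{1\le n<m}V(m,n)-1,\qquad E(m)=m\binom{m-1}{\lfloor (m-1)/2\rfloor}.$$
The values $K(2),\dots,K(10)$ are $1,2,3,5,8,13,19,29,49$. Stirling's formula gives
$$K(m)=\Theta\big(\gamma^m/\sqrt m\big),\quad \gamma=\tfrac{1+\sqrt5}2,\qquad E(m)=\Theta(\sqrt m\,2^m).$$
For infinite-dimensional $\mathcal H$ and $m\ge2$, we obtain the following maximal numbers of kinks on regular segments.

| | Fixed gradients | All data vary |
|---|---|---|
| Upward kinks, any objective | exactly $K(m)$ | between $K(m)$ and $E(m)$ |
| Downward kinks, convex segments | exactly $K(m)$ | between $K(m)$ and $E(m+1)$ |
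| Downward kinks, any objective | unbounded | unbounded |

The lower bounds do not follow an edge path. A small perturbation of $T$ steers the minimizer through any prescribed list of points. The upper bounds cannot come from counting smooth pieces, because one constraint already allows arbitrarily many pieces. We also show, without (A), that $\varphi$ is a difference of convex functions of all the data near every regular parameter.

Section 2 collects the auxiliary results. The theorems and constructions are in Section 3, and Section 4 records what remains open.

## 2. Lemmas

The first lemma is of a standard kind; compare [2, 3].

**Lemma 2.1.** *Let $\omega_0$ be regular. There are a ball $U$ around $\omega_0$ and an integer $R$ such that, for every $\omega\in U$, a solution exists, every solution $x$ has a multiplier $\lambda$, and all such pairs satisfy*
$$1+\|x\|^2+\|\lambda\|^2\le R.\tag{1}$$
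*The function $\varphi$ is Lipschitz on $U$. If $\omega_k\to\omega_0$ and $x_k\in\operatorname{Sol}(\omega_k)$, then a subsequence of $(x_k)$ converges in norm to a point of $\operatorname{Sol}(\omega_0)$.*

*Proof.* We claim that at $\omega_0$ there are $\beta,\varepsilon>0$ with
$$\langle h,Th\rangle+\beta\sum_{i=1}^m\langle c_i,h\rangle_+^2\ge\varepsilon\|h\|^2\qquad(h\in\mathcal H).\tag{2}$$
Otherwise there are unit vectors $h_k\rightharpoonup h$ with $\limsup\langle h_k,Th_k\rangle\le0$ and $\langle c_i,h\rangle\le0$ for all $i$. Lower semicontinuity and (ii) give $h=0$ and $\langle h_k,Th_k\rangle\to0$. Then (L) gives $h_k\to0$, which is impossible.

After halving $\varepsilon$, inequality (2) holds on a ball $U$. We may also assume that $g_i(\bar x,\omega)\le-\delta<0$ on $U$. By (2), each $T$ is nonnegative on a closed subspace of finite codimension. Its form is therefore a convex form plus one of finite rank, and so is weakly lower semicontinuous.

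On the feasible set, (2) gives $f(x,\omega)\ge\frac\varepsilon2\|x\|^2-C(1+\|x\|)$, with $C$ independent of $\omega\in U$. Thus solutions exist and are uniformly bounded. Multipliers exist by Farkas' lemma, and they satisfy
$$\delta\sum_i\lambda_i\le-\sum_i\lambda_ig_i(\bar x,\omega)=\langle Tx+c_0,\bar x-x\rangle.$$
This proves (1).

Let $x\in\operatorname{Sol}(\omega)$ and $\omega'\in U$. Put $\eta=(1+\|x\|)\|\omega-\omega'\|$ and $\theta=\eta/(\eta+\delta)$. Then $(1-\theta)x+\theta\bar x$ is feasible for $\omega'$, which gives the Lipschitz property.

Finally, pass to a subsequence with $x_k\rightharpoonup x$. The point $x$ is feasible for $\omega_0$, and $f(x_k,\omega_0)\to\varphi(\omega_0)$. Hence $x$ is optimal and the quadratic terms converge. Now (L) gives $x_k\to x$. □

The next proof combines three known devices: Fan's maximum principle [5], Zajíček's description of the corners of a convex function [14], and the mixing argument of Veselý and Zajíček [13, Lemma 4.8].

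**Proposition 2.1.** *For every positive integer $R$ there is a sublinear function $G:\Omega\to\mathbb R$, with Lipschitz constant at most $16(m+1)^2R^34^m$, that has the following property. Suppose that $U\subset\Omega$ is convex, that $\varphi$ is continuous on $U$, and that every $\omega\in U$ has a solution and a multiplier satisfying (1). Then $G+\varphi$ and $G-\varphi$ are convex on $U$.*

*Proof.* For $J\subset\{1,\dots,m\}$, let $M_J(\omega)$ be the self-adjoint operator on $\mathcal H\oplus\mathbb R^m\oplus\mathbb R$ whose quadratic form is
$$(u,\mu,\tau)\mapsto\tfrac12\langle u,Tu\rangle+\tau\langle c_0,u\rangle+\sum_{i\in J}\mu_i\big(\langle c_i,u\rangle+\alpha_i\tau\big).$$
It is linear in $\omega$, and $\|M_J(\omega)\|\le(m+1)\|\omega\|$. Put $e=(0,0,1)$. For $a\in[0,1]$ define
$$N_{J,a}(\omega)=\sup_P\big[-\operatorname{tr}(PM_J(\omega))\big],$$
where $P$ runs over the finite-rank operators with $0\le P\le\mathrm{Id}$, $\operatorname{tr}P\le m+1$ and $\langle e,Pe\rangle=a$. This function is sublinear and $(m+1)^2$-Lipschitz.

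Fix $\omega\in U$ and a pair $(x,\lambda)$ satisfying (1). Let $J$ be the set of constraints active at $x$, and put
$$z=(x,\lambda,1),\qquad M=M_J(\omega)-\varphi(\omega)\,e\otimes e.$$
The multiplier equations show that $Mz$ is a multiple of $e$. Since $\langle z,Mz\rangle=0$, we get $Mz=0$.

Suppose that $w=(u,\mu,\tau)$ satisfies $\langle c_i,u\rangle+\alpha_i\tau=0$ for all $i\in J$, and put $h=u-\tau x$. The points $x\pm\varepsilon h$ are feasible for small $\varepsilon$, so
$$\langle w,Mw\rangle=\langle w-\tau z,M(w-\tau z)\rangle=\tfrac12\langle h,Th\rangle\ge0.$$
Thus the spectral projection $P_-$ of $M$ for $(-\infty,0)$ has rank at most $m$.

Put $\nu=-\operatorname{tr}(P_-M)$. Every admissible $P$ satisfies $-\operatorname{tr}(PM)\le\nu$. Equality holds for
$$P=P_-+\theta\,z\otimes z/\|z\|^2,\qquad0\le\theta\le1.$$
For these operators, $\langle e,Pe\rangle$ fills an interval of length $\|z\|^{-2}\ge1/R$. For $a$ in that interval we have $N_{J,a}(\omega)=\nu-a\varphi(\omega)$. With $k=2R$, it follows that
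$$\varphi(\omega)=kN_{J,j/k}(\omega)-kN_{J,(j+1)/k}(\omega)\quad\text{for some }j\in\{0,\dots,k-1\}.$$

So at each point of $U$, the function $\varphi$ equals one of $2^mk$ functions $\psi_l=A_l-B_l$, where $A_l$ and $B_l$ are sublinear and $k(m+1)^2$-Lipschitz. Put
$$G_{ll'}=\max(A_l+B_{l'},\,A_{l'}+B_l),\qquad G=\sum_{l\le l'}G_{ll'}.$$
Then $G$ has the stated Lipschitz bound. Moreover,
$$G_{ll'}+\min(\psi_l,\psi_{l'})=A_l+A_{l'},\qquad G_{ll'}-\max(\psi_l,\psi_{l'})=B_l+B_{l'}.$$
Hence $G+\min(\psi_l,\psi_{l'})$ and $G-\max(\psi_l,\psi_{l'})$ are convex.

Take an interior point $\omega$ of a segment in $U$ and a small step $\Delta$ along that segment. Choose $l,l'$ such that $\varphi=\psi_l$ at $\omega+\Delta$ and $\varphi=\psi_{l'}$ at $\omega-\Delta$. By continuity, both functions equal $\varphi$ at $\omega$ once $\Delta$ is small enough. The symmetric second difference of $G+\varphi$ is then at least that of $G+\min(\psi_l,\psi_{l'})$, so it is nonnegative. The same holds for $G-\varphi$, using the maximum.

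A continuous function on an interval is convex if, at each interior point, all sufficiently small symmetric second differences are nonnegative. This completes the proof. □

By Lemma 2.1 and Proposition 2.1, near a regular parameter $\varphi$ is a difference of Lipschitz convex functions. In particular, $v'_\pm$ exist on every regular segment.

For a segment with direction $d$, write
$$\sigma(x,\lambda)=f(x,d)+\sum_{i=1}^m\lambda_ig_i(x,d).$$
Parts a) and b) of the next lemma are the usual marginal value estimates [2, 4].

**Lemma 2.2.** *Let $t$ be a point of a regular segment.*

*a) For every solution $x$ we have $v'_+(t)\le\max_\lambda\sigma(x,\lambda)$ and $v'_-(t)\ge\min_\lambda\sigma(x,\lambda)$, where $\lambda$ runs over the multipliers at $x$.*

*b) Suppose that $T(t)\ge0$ and that $\lambda$ is a multiplier at one solution. Then it is a multiplier at every solution, and there are solutions $x^\pm$ with $v'_+(t)\ge\sigma(x^+,\lambda)$ and $v'_-(t)\le\sigma(x^-,\lambda)$.*

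*c) Suppose that the segment is convex. Then $N=\ker T(s)$ is independent of $s\in I$. If $t$ is a downward kink and $\lambda$ is a multiplier, then some $h\in N$ satisfies*
$$\langle c_0(t),h\rangle=0,\qquad\langle c_i(t),h\rangle=0\ \text{ if }\lambda_i>0,\qquad\Big\langle\dot c_0+\sum_i\lambda_i\dot c_i,h\Big\rangle\ne0.\tag{3}$$

*Proof.* a) Suppose that $\langle c_i(t),h\rangle+g_i(x,d)<0$ for every active $i$. Then $x+\varepsilon h$ is feasible at time $t+\varepsilon$ for small $\varepsilon>0$. Hence
$$v'_+(t)\le\langle T(t)x+c_0(t),h\rangle+f(x,d).$$
By (i), such $h$ are dense in the set defined by the non-strict inequalities. Linear programming duality shows that the infimum of the right-hand side is $\max_\lambda\sigma(x,\lambda)$. Replacing $d$ by $-d$ gives the other estimate.

b) The function $L(\cdot,s)=f(\cdot,\omega(s))+\sum_i\lambda_ig_i(\cdot,\omega(s))$ is convex at $s=t$, with minimum $v(t)$. Every solution $x$ satisfies $v(t)\le L(x,t)\le f(x,\omega(t))=v(t)$, which proves the first assertion. For $x_s\in\operatorname{Sol}(\omega(s))$,
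$$v(s)\ge L(x_s,s)\ge v(t)+(s-t)\sigma(x_s,\lambda).$$
Let $s\to t$ from each side and apply Lemma 2.1.

c) For fixed $h$, the function $s\mapsto\langle h,T(s)h\rangle$ is affine and nonnegative on the open interval $I$. If it vanishes once, it vanishes identically. So $N$ is constant, and $\dot T=0$ on $N$.

At a downward kink, b) gives $\sigma(x^+,\lambda)<\sigma(x^-,\lambda)$. Put $h=x^+-x^-$. Subtracting the two multiplier equations gives $h\in N$. Complementarity gives the middle relation in (3). Pairing a multiplier equation with $h$ then gives the first. The last expression in (3) equals $\sigma(x^+,\lambda)-\sigma(x^-,\lambda)$. □

**Lemma 2.3.** *Let $a_1(t),\dots,a_r(t)$ be affine functions with values in a Hilbert space. There are at most $E(r)$ values of $t$ for which some $\mu\in\mathbb R^r$ and some vector $z$ satisfy*
$$\sum_i\mu_ia_i(t)=0,\qquad\langle a_i(t),z\rangle=0\ \text{ if }\mu_i\ne0,\qquad\sum_i\mu_i\langle\dot a_i,z\rangle\ne0.$$

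*Proof.* All the vectors $a_i(s)$ lie in one finite-dimensional space, in which we fix coordinates. Every linear relation is a combination of relations of minimal support, with supports contained in its own. We may therefore assume that $\mu$ has minimal support $J$. The relation on $J$ is then unique up to a scalar.

Suppose that $(a_i(s))_{i\in J}$ is dependent over the field $\mathbb R(s)$. Then there is a polynomial relation $\sum_{i\in J}\mu_i(s)a_i(s)=0$ whose coefficients do not all vanish at $t$. Normalize it so that $\mu(t)=\mu$. Differentiating at $t$ and pairing with $z$ gives $\sum_i\mu_i\langle\dot a_i,z\rangle=0$, a contradiction.

Let $n$ be the rank of the whole family over $\mathbb R(s)$. For each independent set $B$ of $n$ indices, fix a nonzero maximal minor $p_B$. It is a polynomial of degree at most $n$. The set $J$ extends to such a set $B$, and then $p_B(t)=0$. So there are at most $n\binom rn=r\binom{r-1}{n-1}\le E(r)$ values of $t$. □

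The next lemma adapts the upper bound theorem to unbounded polyhedra; compare [7].

**Lemma 2.4.** *Let $m\ge2$.*

*a) Let $P$ be a polyhedron with at most $m$ facets, and let $s$ be a linear function. Then $P$ has at most $K(m)$ vertices at which $s$ is neither minimal nor maximal over $P$.*

*b) There is a polyhedron*
$$\{(y,t):\langle c_i,y\rangle+\alpha_i+t\dot\alpha_i\le0,\ i=1,\dots,m\}$$
*with $K(m)$ vertices $(y_j,t_j)$ whose heights $t_j$ are distinct and lie in $(-1,1)$. Moreover, some vector $h$ satisfies $\langle c_i,h\rangle<0$ for all $i$.*

*Proof.* a) We may assume that $P$ has a vertex and has full dimension $n\ge1$. Let $\langle a_i,z\rangle+b_i\le0$ be its facet inequalities, and put
$$\hat P=\{(z,\tau):\langle a_i,z\rangle+\tau b_i\le0\text{ for all }i\}.$$
If $\hat P$ contains a line, the direction of that line has $\tau\neq0$, since $P$ contains no line. All facets of $P$ then pass through one point, so $P$ has only $1\le K(m)$ vertex.

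Otherwise $\hat P$ is the cone over an $n$-polytope with at most $m$ facets. It has at most $V(m,n)$ extreme rays, and those with $\tau>0$ correspond to the vertices of $P$. If some extreme ray has $\tau\le0$, we are done. If none does, then $P$ is bounded, and $s$ is minimal at one of its vertices.

b) For $m=2$, take $\pm t-y\le0$. For $m\ge3$, choose $n\ge2$ with $V(m,n)=K(m)+1$. Let $\hat P\subset\mathbb R^{n+1}$ be the cone over an $n$-polytope with $m$ facets and $V(m,n)$ vertices, for instance a dual cyclic polytope.

Choose a linear function $\tau$ that is negative on one extreme ray and positive on all the others. Then $P=\hat P\cap\{\tau=1\}$ has $K(m)$ vertices. The hyperplane $\{\tau=0\}$ meets the interior of $\hat P$. Choose $h$ in this intersection, not parallel to any difference of two vertices of $P$.

Finally, choose an affine coordinate $t$ on $\{\tau=1\}$ that is constant in the direction $h$ and separates the vertices. Rescale it so that the vertices have heights in $(-1,1)$. □

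The last lemma is the basis of the lower bounds. It says that a straight line of almost Euclidean objectives can interpolate arbitrary gradient data.

**Lemma 2.5.** *Let $Y$ be a Euclidean space, let $t_1,\dots,t_p\in(-1,1)$ be distinct, let $y_j,w_j\in Y$, and let $0<\varepsilon<1$. There are quadratic functions $q_t$ on $Y\oplus\mathbb R^p$, affine in $t$ and vanishing at the origin, and points $u_j\in\mathbb R^p$ such that*
$$\|\nabla^2q_t-\mathrm{Id}\|<\varepsilon\quad(|t|\le1),\qquad\nabla q_{t_j}(y_j,u_j)=(w_j,0)\quad(1\le j\le p).$$

*Proof.* Choose distinct $\beta_1,\dots,\beta_p\in(0,\varepsilon/2)$. Put $D(t)=\operatorname{diag}(1+t\beta_l)$ and $D_j=D(t_j)$. Write $\mathbf 1$ for the vector of ones. Up to nonzero column factors, $\big(1/(1+t_j\beta_l)\big)$ is a Cauchy matrix. Hence the vectors $D_j^{-1}\mathbf 1$ form a basis of $\mathbb R^p$.

Consider the following equations for a linear map $W:Y\to\mathbb R^p$:
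$$W^*D_j^{-1}\big(\mathbf 1-\delta^2Wy_j\big)=w_j-y_j,\qquad j=1,\dots,p.\tag{4}$$
At $\delta=0$ they form an invertible linear system. By the implicit function theorem, they have a solution $W$ for all small $\delta>0$, and it stays bounded as $\delta\to0$. Take $\delta$ so small that $\delta\|W\|<\varepsilon/2$, and set
$$q_t(y,u)=\tfrac12\|y\|^2+\tfrac12\langle u,D(t)u\rangle+\delta\langle u,Wy\rangle-\delta^{-1}\langle\mathbf 1,u\rangle,$$
$$u_j=D_j^{-1}\big(\delta^{-1}\mathbf 1-\delta Wy_j\big).$$
The Hessian estimate is immediate. At time $t_j$ and the point $(y_j,u_j)$, the $u$-gradient vanishes, and the $y$-gradient equals $w_j$ by (4). □

## 3. Main results

The upper bounds below hold in every Hilbert space. For the constructions we take $\mathcal H$ infinite-dimensional. Each construction uses finitely many coordinates, and we always add $\frac12\|\cdot\|^2$ on their orthogonal complement. So each also works in $\mathbb R^n$ when $n$ is large enough.

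Consider a family of constraints depending affinely on $t$. We call $t$ *critical* if there are a point $x$ feasible at time $t$ and a vector $\mu\in\mathbb R^m$, supported on the constraints active at $x$, such that
$$\sum_i\mu_ic_i(t)=0,\qquad\sum_i\mu_ig_i(x,d)\ne0.\tag{5}$$
This notion does not involve the objective. The first theorem shows that it is the only restriction on upward kinks, and that one objective realizes all critical times at once.

**Theorem 3.1.** *a) An affine family of $m$ constraints has at most $E(m)$ critical times. On a regular segment, every upward kink is critical.*

*b) Let $\mathcal H$ be infinite-dimensional, and let $0<\varepsilon<1$. Take any affine family of constraints that satisfies (i) for all $t\in(-1,1)$. There is an objective, affine in $t$ and with $\|T(t)-\mathrm{Id}\|<\varepsilon$, for which the kinks in $(-1,1)$ are exactly the critical times in that interval. All of them are upward.*

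*Proof.* a) Apply Lemma 2.3 with $a_i(t)=(c_i(t),\alpha_i(t))$ and $z=(x,1)$. The required relation $\sum_i\mu_i\alpha_i(t)=0$ follows from (5), because $\mu$ is supported on active constraints.

At an upward kink, Lemma 2.2 a) shows that any solution $x$ has two multipliers with different values of $\sigma$. Their difference satisfies (5).

b) Let $t_1,\dots,t_p$ be the critical times in $(-1,1)$. Let $Y$ be the span of the vectors $c_i(0)$ and $\dot c_i$, $1\le i\le m$. The constraints depend only on the projection onto $Y$, so we may choose the points in (5) to be $y_j\in Y$. Let $I_j$ be the set of constraints active at $y_j$ at time $t_j$.

Apply Lemma 2.5 with $w_j=-\sum_{i\in I_j}c_i(t_j)$, placing $\mathbb R^p$ inside $Y^\perp$. The resulting objective is strongly convex, so the segment is regular and solutions are unique. By Lemma 2.2 b), there are no downward kinks.

At time $t_j$, the point $x_j=(y_j,u_j)$ satisfies the multiplier equations with $\lambda=\mathbf 1_{I_j}$, so it is the solution. Take $\mu$ from (5). Then $\lambda+\theta\mu$ is also a multiplier for all small $|\theta|$. By Lemma 2.2 b),
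$$v'_-(t_j)\le\sigma(x_j,\lambda+\theta\mu)\le v'_+(t_j).$$
The middle term is not constant in $\theta$, so $t_j$ is an upward kink. By a), there are no other kinks. □

We now obtain the exact counts.

**Theorem 3.2.** *Let $m\ge2$, and consider regular segments with fixed gradients.*

*a) Such a segment has at most $K(m)$ upward kinks. If it is convex, it also has at most $K(m)$ downward kinks.*

*b) Let $\mathcal H$ be infinite-dimensional and $0<\varepsilon<1$. There is such a segment with $\|T(t)-\mathrm{Id}\|<\varepsilon$ and exactly $K(m)$ upward kinks. There is also a convex one with exactly $K(m)$ downward kinks.*

*Proof.* a) Let $Y$ be the span of $c_1,\dots,c_m$, and put
$$P=\{(y,s)\in Y\times\mathbb R:\ g_i(y,\omega(s))\le0\text{ for all }i\}.$$
Let $t$ be an upward kink, and take $\mu$ from (5). Consider the nonempty face of $P$ on which the constraints in the support of $\mu$ are tight. On this face,
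$$0=\sum_i\mu_ig_i(y,\omega(s))=(s-t)\sum_i\mu_i\dot\alpha_i,$$
so $s=t$. The face contains no line, because the $c_i$ span $Y$. Thus $P$ has a vertex at height $t$. This height is not extreme, since $P$ has points at every height in $I$. Lemma 2.4 a) gives the first bound.

Now let the segment be convex, and let $\Pi$ be the orthogonal projection onto $N=\ker T(s)$. Put
$$Q=\Big\{(\lambda,s)\in\mathbb R^m_+\times\mathbb R:\ \Pi\Big(c_0(s)+\sum_i\lambda_ic_i\Big)=0\Big\}.$$
This polyhedron has at most $m$ facets. It contains $(\lambda,s)$ whenever $\lambda$ is a multiplier at time $s\in I$.

Let $t$ be a downward kink, with multiplier $\lambda$ and with $h$ as in (3). Consider the face of $Q$ on which the coordinates outside the support of $\lambda$ vanish. It contains $(\lambda,t)$. Pairing the defining equation of $Q$ with $h$ gives $(s-t)\langle\dot c_0,h\rangle=0$ on this face. So the face lies in $\mathbb R^m_+\times\{t\}$, and it has a vertex. Lemma 2.4 a) applies again.

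b) Take the system from Lemma 2.4 b), and write it as $Cy+\alpha(t)\le0$. Since $Ch<0$ componentwise, it satisfies (i) for every $t$.

Let $I_j$ be the set of constraints active at the vertex $(y_j,t_j)$. Their normals $(c_i,\dot\alpha_i)$ span the whole space. Hence some $\mu^j$ supported on $I_j$ satisfies
$$C^*\mu^j=0,\qquad\langle\dot\alpha,\mu^j\rangle=1.\tag{6}$$
Thus all $K(m)$ times $t_j$ are critical, and Theorem 3.1 b) gives the first example.

For the second example, put
$$\lambda^j=-Cy_j-\alpha(t_j)\ge0,\qquad\xi_j=-\mathbf 1_{I_j}.$$
The vector $\lambda^j$ vanishes exactly on $I_j$. Apply Lemma 2.5 with $Y=\mathbb R^m$ to obtain $q_t$ with $\nabla q_{t_j}(\xi_j,u_j)=(-\lambda^j,0)$. On the space $\ker C^*\oplus\mathbb R^m\oplus\mathbb R^p$, consider
$$\min\ \langle\alpha(t),\eta\rangle+q_t(\xi,u)\qquad\text{s.t.}\quad\eta_i+\xi_i\le0,\quad i=1,\dots,m.$$
This problem is convex, has fixed gradients, and satisfies (L) and (i). A recession direction on which its quadratic form vanishes has $\xi=0$, $u=0$ and $\eta\le0$. Since $\langle\eta,Ch\rangle=0$ and $Ch<0$, it has $\eta=0$. So (ii) holds as well.

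At time $t_j$, the points $x_\theta=(\theta\mu^j,\xi_j,u_j)$ are feasible for small $|\theta|$, and they are complementary to $\lambda^j$. Also $\alpha(t_j)+\lambda^j=-Cy_j$ is orthogonal to $\ker C^*$. Hence each $x_\theta$ is a solution with multiplier $\lambda^j$. The equation in $\xi$ shows that this multiplier is unique. Lemma 2.2 a) and (6) now give
$$v'_+(t_j)\le\sigma(x_\theta,\lambda^j)=\sigma(x_0,\lambda^j)+\theta\le v'_-(t_j).$$
So every $t_j$ is a downward kink. By a), there are no further downward kinks. □

**Corollary 3.1.** *On a convex regular segment along which all data may vary, $v$ is differentiable outside a set of at most $E(m)+E(m+1)$ points.*

*Proof.* Theorem 3.1 a) bounds the upward kinks. For the downward kinks, apply Lemma 2.3 to the $m+1$ functions $\Pi c_0(t),\dots,\Pi c_m(t)$, with $\mu=(1,\lambda)$ and $z=h$ from (3). □

The next theorem shows that convexity cannot be dropped from Corollary 3.1. It also shows that the corollary has no analogue for second derivatives.

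**Theorem 3.3.** *Let $\mathcal H$ be infinite-dimensional, and let $Z\subset(-1,1)$ be finite. There are regular segments on $(-1,1)$, along which only $T$ varies, of each of the following kinds.*

*a) There are two constraints, each $T(t)$ has one negative eigenvalue, and the set of kinks is exactly $Z$.*

*b) There is one constraint, the objective is strongly convex, and $v$ fails to be twice differentiable exactly on $Z$.*

*Proof.* Put $p=|Z|+1$. Choose distinct $\beta_1,\dots,\beta_p\in(0,\frac12)$, and put $D(t)=\operatorname{diag}(1+t\beta_l)$. By partial fractions, for every $\delta>0$ there is $\kappa\in\mathbb R^p$, proportional to $\delta$, with
$$r(t):=\langle\kappa,D(t)^{-1}\mathbf 1\rangle=\delta\,\frac{\prod_{z\in Z}(t-z)}{\prod_l(1+t\beta_l)}.$$
Take $\delta$ so small that $k(t):=\langle\kappa,D(t)^{-1}\kappa\rangle<1$ on $[-1,1]$. For $\rho=\pm1$, use the objective
$$\tfrac\rho2y^2+\tfrac12\langle u,D(t)u\rangle+\langle u,\,y\kappa-\mathbf 1\rangle,\qquad(y,u)\in\mathbb R\times\mathbb R^p.$$
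Minimizing over $u$ leaves $a(t)+r(t)y+\frac12(\rho-k(t))y^2$, where $a(t)=-\frac12\langle\mathbf 1,D(t)^{-1}\mathbf 1\rangle$.

For a), take $\rho=-1$ and the constraints $-1\le y\le1$. Recession directions have $y=0$, so the segment is regular. Its value is
$$v(t)=a(t)-\tfrac12(1+k(t))-|r(t)|.$$

For b), take $\rho=1$ and the constraint $y\le0$. The objective is strongly convex because $k<1$, and
$$v(t)=a(t)-\frac{r(t)_+^2}{2(1-k(t))}.$$

The functions $a$, $k$ and $r$ are analytic. The zeros of $r$ are simple and form the set $Z$. Both assertions follow. □

**Remark 3.1.** The examples in Theorems 3.1 and 3.2, and the one in Theorem 3.3 b), are convex. So they satisfy every hypothesis of the theorem in [4], including (A).

Two constraints are needed in Theorem 3.3 a). If $m=1$, condition (ii) makes $T$ positive definite and (i) excludes critical times, so there are no kinks.

Although the number of kinks is unbounded for nonconvex problems, their total size is controlled.

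**Theorem 3.4.** *a) Suppose that, at every point of a regular segment, some solution and multiplier satisfy (1) with the same integer $R$. Then the total variation of $v'_+$ is at most $32(m+1)^2R^34^m\|d\|$. In particular, this bounds the sum of the sizes of all jumps.*

*b) Let $\mathcal H$ be infinite-dimensional, and let $m=2n+3$ with $n\ge1$. There is such a segment with $R=2m$ and $\|d\|=1$, along which only the right-hand sides vary, whose jumps have total size at least $2^{n+1}$.*

*Proof.* a) Put $g(t)=G(\omega(t))$, with $G$ from Proposition 2.1. Both $g+v$ and $g-v$ are convex. So each increment of $v'_+$ is bounded in absolute value by the corresponding increment of $g'_+$. The increments of $g'_+$ sum to at most twice the Lipschitz constant of $g$.

b) For $0<t<1$, consider
$$\min\ z+\sum_{i=1}^nx_i(1-x_i)\quad\text{s.t.}\quad0\le x_i\le1,\quad\pm\Big(t-\sum_{i=1}^n2^{-i}x_i\Big)\le z,\quad z\le2.$$
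These variables range over a bounded set with a strictly feasible point, so the segment is regular.

We have $x_i(1-x_i)\ge2^{-i}\min(x_i,1-x_i)$. Hence rounding $x$ to a nearest $0$–$1$ vector, and then choosing $z$ minimal, does not increase the objective. Therefore $v(t)$ is the distance from $t$ to $\{j2^{-n}:0\le j<2^n\}$. This function has $2^{n+1}-2$ kinks, each with a jump of size $2$.

At a $0$–$1$ solution we have $0\le z\le1$, and the multipliers of the two middle constraints sum to $1$. At most $n$ other multipliers are nonzero, and each is at most $3/2$. Thus (1) holds with $R=2m$. □

## 4. Conclusions

Under the Legendre, Slater and recession conditions, directional differentiability of the optimal value can be improved in two ways that do not depend on the dimension. The optimal value is locally a difference of convex functions of all the data. Along convex segments, it is differentiable outside a finite set whose size is bounded in terms of $m$ alone.

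With fixed constraint gradients, the exact limit is $K(m)$ kinks of each kind on convex segments, and both limits are attained in infinite dimensions. No bound on the number of kinks holds for nonconvex problems, and none holds for failures of twice differentiability.

Two growth rates are not determined here. With moving gradients, the base of the exponential count lies between $(1+\sqrt5)/2$ and $2$. For upward kinks, Theorem 3.1 reduces this question exactly to counting the critical times of a linearly moving polyhedron. For the total size of the jumps, with $\|d\|=1$ and $R=2m$, the base lies between $\sqrt2$ and $4$.
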